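\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}

\theoremstyle{definition}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\RR}{\mathcal{R}}

\title{Damping optimization of a non-uniform string --\\
sharp lower bounds and rational damper positions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies the least total average energy $J_s^*$ of the first $s$ modes
of a fixed-end string with one point damper and no internal damping, as
$s\to\infty$. For positive $C^2$ coefficients we prove that exactly two growth
laws occur. If the Liouville potential is constant, as for the uniform string,
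then $J_s^*$ has order $s^{3/2}$. In every other case $J_s^*\sim Cs^{5/4}$ with
an explicit constant, and the optimal position, measured in travel time,
approaches a finite set of rational points given by an explicit minimum problem.
Every rational number in $(0,1)$ is the limiting position for some string
arbitrarily close to the uniform one. Thus no smooth design lowers the exponent
below $5/4$. Rougher designs do. If the logarithmic derivative of the impedance
is H\"older continuous of order $\sigma\in(0,1)$ in the $L^1$ norm, the best
possible exponent is $(2+3\sigma)/(2+2\sigma)$. The paper ends with explicitly
solved examples.
\end{abstract}

\section{Introduction}

A point damper cannot act on a mode which has a node at the damper. The more
modes one wants to calm, the more densely their nodes fill the structure, and the
harder it is to find a good position. In this paper we determine how fast the
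performance of one optimally placed damper deteriorates with the number of modes,
and how much can be gained by making the structure non-uniform.

We consider the string
\begin{equation}\label{string}
\rho(x)u_{tt}+v\,\delta(x-p)u_t-(\kappa(x)u_x)_x=0,\qquad u(0,t)=u(1,t)=0,
\end{equation}
with positive continuous $\rho$ and $\kappa$, and with a damper of viscosity
$v>0$ at the position $p$. The optimization criterion is the \emph{total average
energy} over initial data in the first $s$ undamped modes. Let $J_s(p)$ be its
value at the optimal viscosity (see Section~\ref{sec:crit}), and let
\[
J_s^*=\inf_{0<p<1}J_s(p).
\]

This criterion is a Lyapunov trace, see e.g.\ \cite{CNRV}, and for one damper it
is given by a formula of Veseli\'c \cite{Ves,Brab}. Truhar and Veseli\'c
\cite{TV} used the formula to show that, for the uniform chain of $n$ masses and
fixed $s$, the optimal trace is asymptotically linear in $n$. Their computed
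optimal positions, $0.479$, $0.491$ and $0.495$ for $s=20$, $50$ and $100$, move
towards the midpoint. Their proofs need eigenvectors in closed form. They also
formulate the problem for \eqref{string}, and they leave general masses and
stiffnesses for future work. Tamba\v{c}a and Truhar \cite{TT} developed a
gradient method for non-uniform strings, with the test densities $9/(1+2x)^4$ and
$(1+2x)^2$. We do not know of an earlier result on the growth of $J_s^*$, or on
the limit of the optimal positions, for a general non-uniform string.

For the uniform string, the decay rate of the whole spectrum is known to depend
on arithmetic properties of $p$, see \cite{JTZ,AHT}. For a different criterion,
H\'ebrard and Henrot \cite{HH} showed that the best damping region for the first
$s$ modes concentrates at the nodes of the next mode. In our problem, too, the
optimal position is limited by the nodes of modes with index close to $s$.

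To describe the results, we measure position by normalized travel time,
\[
\xi=\frac1L\int_0^x\sqrt{\rho/\kappa},\qquad L=\int_0^1\sqrt{\rho/\kappa},
\]
and regard the impedance $z=\sqrt{\rho\kappa}$ as a function of $\xi$. In this
variable the density is $Lz$ and the stiffness is $z/L$. The factor $L$ only
multiplies $J_s$ by $L$. We therefore write $x$ for $\xi$ and assume that
\[
\rho=\kappa=z,\qquad z>0 \text{ is absolutely continuous on } [0,1],\qquad
g:=\frac{z'}{2z}\in L^1 .
\]
We call the string \emph{smooth} if $z'$ is absolutely continuous as well. This
holds if the original coefficients are $C^2$. For a smooth string we define the
Liouville potential $q$ and the function $D$ by
\begin{equation}\label{defD}
q=\frac{(\sqrt z)''}{\sqrt z}=g'+g^2,\qquad
D(x)=x\int_0^1q-\int_0^xq .
\end{equation}
Note that $D\equiv0$ exactly when $q$ is constant.

The main result (Theorem~\ref{thm:smooth}) concerns smooth strings. If $q$ is
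constant, $J_s^*$ has order $s^{3/2}$. Otherwise
\begin{equation}\label{mainintro}
\lim_{s\to\infty}\frac{J_s^*}{s^{5/4}}
=\left(\min_{\tau=l/m}\frac{2m\,\bigl(\tau^2+(1-\tau)^2\bigr)^2}{|D(\tau)|}\right)^{1/4},
\end{equation}
where $\tau$ runs over the reduced fractions in $(0,1)$ at which neither $D$ nor
any undamped mode vanishes. The optimal position lies at distance
$(1+o(1))/(ms)$ from a minimizing fraction, on the side given by the sign of
$D(\tau)$.

The second result (Theorem~\ref{thm:any}) shows that the preference for the
midpoint seen in \cite{TV} is unstable. An arbitrarily small $C^\infty$
perturbation of the uniform string can make any prescribed rational number in
$(0,1)$ the limiting optimal position.

The third result (Theorem~\ref{thm:lower}) says how far the exponent can be
lowered by giving up smoothness. Extend $g$ by zero and put
\[
\Delta(h)=\int_{\mathbb R}|g(x+h)-g(x)|\dd x .
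\]
If $\Delta(h)=O(h^\sigma)$ with $0<\sigma\le1$, then $J_s^*$ is at least of order
$s^{(2+3\sigma)/(2+2\sigma)}$, and this order is attained for each $\sigma$. For
every absolutely continuous impedance the growth is faster than linear and at
most of order $s^{3/2}$. In particular, the uniform string has the worst possible
order in this class.

The reason for the exponent $5/4$ is as follows. On the uniform string the modes
$k=m,2m,\dots$ all vanish at $l/m$. The other modes prevent the damper from
moving more than about $1/(ms)$ away from this point, so the lowest of the modes
$m,2m,\dots$ are damped very weakly. On a non-uniform string the node of the
$k$-th mode is displaced by about $-D(l/m)/(2\pi^2k^2)$. This displacement is
classical in inverse nodal theory \cite{McL,HM}. It helps precisely the low
modes, and the worst damped modes become those with $k$ of order $\sqrt s$.

The paper is organized as follows. Section~\ref{sec:crit} recalls the criterion
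and expresses it through the Green function. Sections~\ref{sec:phase} and
\ref{sec:red} reduce the optimal trace to a sum of small denominators.
Section~\ref{sec:lower} contains the lower bounds, and Sections~\ref{sec:smooth}
and \ref{sec:any} treat smooth strings. Section~\ref{sec:ex} gives examples,
including the two test strings of \cite{TT}.

Throughout, $\|x\|$ is the distance from $x$ to the nearest integer, and
\[
M=\int_0^1|g|,\qquad w(p)=p^2+(1-p)^2\in[\tfrac12,1].
\]
Fractions $l/m$ are reduced. The constants implied by $\lesssim$, $\gtrsim$ and
$\asymp$ are independent of $s$, of the mode index and of the position $p$.

\section{Optimization criterion -- average total energy}\label{sec:crit}

Let $0<\omega_1<\omega_2<\dots$ and $u_1,u_2,\dots$ be the undamped
eigenfrequencies and modes,
\[
-(zu_j')'=\omega_j^2zu_j,\qquad u_j(0)=u_j(1)=0,\qquad \int_0^1zu_j^2=1,
\]
and put $c_j=u_j(p)$. As in \cite[Section~3]{TV}, keeping $n\ge s$ modes gives
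the phase space matrix
\[
A=\begin{bmatrix}0&\Omega\\-\Omega&-v\,cc^T\end{bmatrix},\qquad
\Omega=\diag(\omega_1,\dots,\omega_n),\quad c=(c_1,\dots,c_n)^T .
\]
The criterion is $\tr(ZX)$, where $A^TX+XA=-I$, $Z=Z_s\oplus Z_s$ and
$Z_s=\diag(I_s,0_{n-s})$. If all $c_j\neq0$, Veseli\'c's formula (\cite{Ves,Brab},
in the form quoted in \cite[Section~3.2]{TV}) states that
\[
\tr(ZX)=\frac av+bv,\qquad a=\sum_{k=1}^s\frac2{c_k^2},\qquad b=\sum_{k=1}^sb_k,
\]
where, with $j$ running up to $n$,
\begin{equation}\label{bk}
b_k=\frac{c_k^2}{2\omega_k^2}
+\sum_{j\ne k}\frac{(3\omega_k^2+\omega_j^2)c_j^2+(\omega_k^2+\omega_j^2)c_k^2}
{(\omega_k^2-\omega_j^2)^2}
+\frac{2\omega_k^2}{c_k^2}\Biggl(\sum_{j\ne k}\frac{c_j^2}{\omega_k^2-\omega_j^2}\Biggr)^2 .
\end{equation}
The minimum over $v$ is $2\sqrt{ab}$, attained at $v=\sqrt{a/b}$.

We let $n\to\infty$ first. By Mercer's theorem $\sum u_j(p)^2/\omega_j^2$
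converges uniformly and $\sum\omega_j^{-2}<\infty$, so both series in \eqref{bk}
converge uniformly in $p$. From now on they run over all $j\neq k$, and
\[
J_s(p)=2\sqrt{ab}.
\]
This function is continuous outside the nodes of $u_1,\dots,u_s$, where we put
$J_s=\infty$. At the countably many nodes of higher modes the Lyapunov equation
degenerates, and there $J_s$ is the continuous extension of the criterion.

To analyse \eqref{bk} without explicit eigenvectors, consider
\[
F(\omega)=\sum_{j\ge1}\frac{\omega c_j^2}{\omega^2-\omega_j^2},\qquad
F(\omega_k+h)=\frac{\mu_k}h+f_0+f_1h+O(h^2).
\]
Here $\mu_k=c_k^2/2$ and
\[
f_0=\frac{c_k^2}{4\omega_k}+\omega_k\sum_{j\ne k}\frac{c_j^2}{\omega_k^2-\omega_j^2},
\qquad
-f_1=\frac{c_k^2}{8\omega_k^2}
+\sum_{j\ne k}\frac{(\omega_k^2+\omega_j^2)c_j^2}{(\omega_k^2-\omega_j^2)^2}.
\]
Let $T_k$ be the sum of $(\omega_k-\lambda)^{-2}$ over all
$\lambda\in\{\pm\omega_1,\pm\omega_2,\dots\}$ other than $\omega_k$, that is
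\[
T_k=\frac1{4\omega_k^2}+\sum_{j\ne k}\frac{2(\omega_k^2+\omega_j^2)}{(\omega_k^2-\omega_j^2)^2}.
\]
Expanding $f_0^2$ and comparing with \eqref{bk}, we get
\begin{equation}\label{bkLaurent}
b_k=\frac{f_0^2}{\mu_k}-2f_1+\mu_kT_k .
\end{equation}

\section{Vibrations of a non-uniform string with one damper}

\subsection{Phases of the undamped modes}\label{sec:phase}

We use the Pr\"ufer angles $\alpha(x,\omega)$ and $\beta(x,\omega)$, defined by
\[
\alpha'=\omega+g\sin2\alpha,\quad\alpha(0,\omega)=0,\qquad
\beta'=-\omega+g\sin2\beta,\quad\beta(1,\omega)=0 .
\]
The solutions $\varphi$ and $\psi$ of $-(zu')'=\omega^2zu$ which vanish at $0$
and at $1$, respectively, satisfy $\varphi'/\varphi=\omega\cot\alpha$ and
$\psi'/\psi=-\omega\cot\beta$. Put
\[
\varepsilon(x,\omega)=\alpha(x,\omega)-\omega x=\int_0^xg\sin2\alpha .
\]

\begin{prop}\label{prop:phase}
For $0\le x\le1$ and $\omega>0$,
\[
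|\varepsilon(x,\omega)|\le2(1+2M)\,\Delta\!\left(\frac\pi{2\omega}\right),\qquad
e^{-2M}x\le\partial_\omega\alpha\le e^{2M}x .
\]
The vector
$(\partial_\omega\alpha,\partial^2_\omega\alpha,\partial^3_\omega\alpha)$ is
bounded, and it tends to $(x,0,0)$ uniformly in $x$ as $\omega\to\infty$. The
same statements hold for $\beta$ with $1-x$ in place of $x$.
\end{prop}

\begin{proof}
Let $h=\pi/(2\omega)$. The identity
$g(y)=\sum_{j\ge0}\bigl(g(y+jh)-g(y+jh+h)\bigr)$ shows that the integral of $|g|$
over any interval of length $h$ is at most $\Delta(h)$. For
$f=g\mathbf 1_{[0,x]}$ this gives
\begin{equation}\label{RL}
\left|\int_0^xg(y)e^{2i\omega y}\dd y\right|
=\frac12\left|\int_{\mathbb R}\bigl(f(y)-f(y+h)\bigr)e^{2i\omega y}\dd y\right|
\le\Delta(h).
\end{equation}
Hence $\Gamma(y)=\int_y^xg(r)e^{2i\omega r}\dd r$ satisfies
$|\Gamma|\le2\Delta(h)$. Integration by parts yields
\[
\varepsilon(x,\omega)
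=\operatorname{Im}\int_0^xg\,e^{2i\omega y}e^{2i\varepsilon}\dd y
=\operatorname{Im}\Bigl(\Gamma(0)+\int_0^x\Gamma\,(e^{2i\varepsilon})'\dd y\Bigr).
\]
The first bound follows, since $|\varepsilon'|\le|g|$.

The function $Y=\partial_\omega\alpha$ solves $Y'=1+2g\cos(2\alpha)Y$ with
$Y(0)=0$, which gives the second bound. Each higher $\omega$-derivative solves a
linear equation with the same homogeneous part. Its forcing term is $g$ times a
polynomial in $\sin2\alpha$, $\cos2\alpha$ and the lower derivatives. By
induction, the derivatives of order $1$ to $4$ are uniformly bounded. Since
$\Delta(h)\to0$ as $h\to0$, we have $\varepsilon\to0$ uniformly in $x$. The
Landau--Kolmogorov inequality on $[\omega,\infty)$ then shows that the first
three $\omega$-derivatives of $\varepsilon$ also tend to zero uniformly. The
statements on $\beta$ follow by the reflection $x\mapsto1-x$.
\end{proof}

The eigenfrequencies are determined by $\alpha(1,\omega_k)=k\pi$. Thus
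$\omega_k=k\pi+o(1)$ and $e^{-2M}\le\omega_k/(k\pi)\le e^{2M}$. The phase of the
$k$-th mode is
\begin{equation}\label{theta}
\theta_k(x):=\alpha(x,\omega_k)
=k\pi x+\varepsilon(x,\omega_k)-x\,\varepsilon(1,\omega_k).
\end{equation}
Proposition~\ref{prop:phase} and $\alpha(x,0)=0$ imply
\begin{equation}\label{thetabounds}
|\theta_k(x)-k\pi x|\le4(1+2M)\,\Delta\!\left(\frac\pi{2\omega_k}\right),\qquad
e^{-4M}k\pi x\le\theta_k(x)\le e^{4M}k\pi x .
\end{equation}

\subsection{Optimal trace at a given position}\label{sec:red}

Although \eqref{bk} contains the small denominator $c_k^2$, the coefficient $b_k$
is bounded, and for large $k$ it does not feel the nodes at all.

\begin{prop}\label{prop:red}
We have $z(p)u_k(p)^2=2r_k(p)\sin^2\theta_k(p)$, where $r_k\asymp1$ and
$r_k\to1$ uniformly as $k\to\infty$. Further, $0\le z(p)b_k\lesssim1$ and
$z(p)b_k\to w(p)$ uniformly in $p$.
\end{prop}

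\begin{proof}
The diagonal of the Green function is
\[
\sum_j\frac{c_j^2}{\omega_j^2-\omega^2}
=\frac1{z\,(\varphi'/\varphi-\psi'/\psi)}\bigg|_{x=p}.
\]
Therefore $z(p)F=-\sin\alpha\sin\beta/\sin(\alpha+\beta)$ at $x=p$. For
$\omega=\omega_k$ the functions $\alpha$ and $k\pi-\beta$ solve the same equation
and agree at $x=1$, so they coincide. With $\theta=\theta_k(p)$ we may thus write
\[
\alpha(p,\omega_k+h)=\theta+U(h),\qquad\beta(p,\omega_k+h)=k\pi-\theta+V(h),
\qquad U(0)=V(0)=0.
\]
Then
\[
z(p)F(\omega_k+h)=\frac{\sin(\theta+U)\sin(\theta-V)}{\sin(U+V)}
=P\sin^2\theta+Q\sin\theta\cos\theta-R\cos^2\theta,
\]
where
\[
P=\frac{\cos U\cos V}{\sin(U+V)},\qquad Q=\frac{\sin(U-V)}{\sin(U+V)},\qquad
R=\frac{\sin U\sin V}{\sin(U+V)} .
\]
Up to $O(h^2)$, write $P=P_{-1}/h+P_0+P_1h$, $Q=Q_0+Q_1h$ and $R=R_1h$. The
residue gives $z(p)\mu_k=P_{-1}\sin^2\theta$, so $r_k=P_{-1}=1/(U'(0)+V'(0))$.
By Proposition~\ref{prop:phase} this lies in $[e^{-2M},e^{2M}]$ and tends to $1$.
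Formula \eqref{bkLaurent} becomes
\begin{align*}
z(p)b_k={}&\frac{(P_0\sin\theta+Q_0\cos\theta)^2}{P_{-1}}
+P_{-1}T_k\sin^2\theta\\
&-2\bigl(P_1\sin^2\theta+Q_1\sin\theta\cos\theta-R_1\cos^2\theta\bigr).
\end{align*}
The six Laurent coefficients are polynomials in $P_{-1}$ and the first three
derivatives of $U$ and $V$ at $0$. By Proposition~\ref{prop:phase} they are
bounded, and they converge uniformly to their values for $U=ph$, $V=(1-p)h$.
These values are
\[
P_{-1}=1,\quad P_0=0,\quad P_1=\tfrac16-\tfrac12w(p),\quad
Q_0=2p-1,\quad Q_1=0,\quad R_1=p(1-p).
\]
The points $\pm\omega_j$ are uniformly separated and $\omega_j=j\pi+o(1)$, so
$T_k\to2\sum_{j\ge1}(\pi j)^{-2}=1/3$ by dominated convergence. Hence $z(p)b_k$
is bounded, and up to a uniform $o(1)$ it equals
\[
\bigl((2p-1)^2+2p(1-p)\bigr)\cos^2\theta+w(p)\sin^2\theta=w(p).
\]
Non-negativity is clear from \eqref{bk}.
\end{proof}

Summing over $k\le s$ we obtain, uniformly in $p$ as $s\to\infty$,
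\begin{equation}\label{reduction}
J_s(p)^2=4s\,\bigl(w(p)+o(1)\bigr)S_s(p),\qquad
S_s(p):=\sum_{k=1}^s\frac2{z(p)u_k(p)^2}\asymp\sum_{k=1}^s\frac1{\sin^2\theta_k(p)} .
\end{equation}
In particular, for large $s$ the function $J_s$ tends to infinity at the ends and
at the nodes of $u_1,\dots,u_s$, so an optimal position exists.

\subsection{Lower bounds for the optimal trace}\label{sec:lower}

By Dirichlet's approximation theorem, every $p\in(0,1)$ can be written as
\begin{equation}\label{Dirichlet}
p=\frac lm+\frac t{ms},\qquad 0\le l\le m,\quad 1\le m\le s,\quad |t|\le1 .
\end{equation}
The next bound holds at every position. It also shows that large denominators are
expensive.

\begin{prop}\label{prop:lower}
Let $\Delta(h)=O(h^\sigma)$ with $0<\sigma\le1$, and let $\nu=1/(1+\sigma)$. For
$p$ as in \eqref{Dirichlet},
\[
S_s(p)\gtrsim\min(m,s^\sigma)^{1-\nu}\,s^{2-\nu}.
\]
\end{prop}

\begin{proof}
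By \eqref{thetabounds}, $|\sin\theta_k(p)|\lesssim\|kp\|+k^{-\sigma}$. Put
$N=\min(s,(ms)^\nu)$. Since $\nu\ge1/2$, we have $N\ge m$. Let $N'\ge N/2$ be the
largest multiple of $m$ not exceeding $N$.

The condition $\|kl/m\|\le N^{-\sigma}$ holds for at least
$\max(1,mN^{-\sigma})$ residue classes of $k$ modulo $m$, and it is invariant
under $k\mapsto N'-k$. It therefore holds for at least
$\frac14\max(N/m,N^{1-\sigma})$ integers $k\in[N'/2,N']$. For these $k$,
\[
\|kp\|\le N^{-\sigma}+\frac N{ms}\le2N^{-\sigma},\qquad k^{-\sigma}\le4N^{-\sigma}.
\]
Hence $S_s(p)\gtrsim\max(N^{1+2\sigma}/m,\,N^{1+\sigma})$. If $m\le s^\sigma$,
then $N=(ms)^\nu$ and the first entry equals $m^{1-\nu}s^{2-\nu}$. Otherwise
$N=s$, and the second entry equals $(s^\sigma)^{1-\nu}s^{2-\nu}$.
\end{proof}

For $\sigma<1$ the order $s^{2-\nu}$ is attained by a string which is singular
only at one end.

\begin{prop}\label{prop:rough}
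Let $0<\sigma<1$, $\nu=1/(1+\sigma)$ and $z(x)=\exp(\gamma x^\sigma)$ with
$\gamma>0$. Then $\Delta(h)\le\gamma h^\sigma$. If $\gamma$ is sufficiently small
in terms of $\sigma$, then
$S_s\bigl(\frac12+\frac1{4s}\bigr)\lesssim s^{2-\nu}$.
\end{prop}

\begin{proof}
Here $g=\frac12\gamma\sigma x^{\sigma-1}$ is positive and decreasing, so
$\Delta(h)=2\int_0^hg\le\gamma h^\sigma$. Let $\gamma\le1$. Then
$|\omega_k-k\pi|\le M=\gamma/2$, and \eqref{thetabounds} gives
\begin{equation}\label{roughphase}
|\theta_k(x)-k\pi x|\le8\gamma k^{-\sigma}.
\end{equation}
For even $k$, \eqref{theta} and \eqref{roughphase} yield
\begin{align*}
\theta_k(\tfrac12)-\frac{k\pi}2
&=\frac12\Bigl(\int_0^{1/2}-\int_{1/2}^1\Bigr)g\sin2\theta_k\\
&=\frac{\gamma\sigma}4\int_0^{1/2}f(x)\sin(2\pi kx)\dd x+E_k,
\end{align*}
where $f(x)=x^{\sigma-1}-(x+\frac12)^{\sigma-1}$ and
$|E_k|\le4\gamma^2k^{-\sigma}$. On $(0,\frac12]$ we have
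$-f'(x)\ge\frac12(1-\sigma)x^{\sigma-2}$. So each of the $k/2$ periods of the
sine contributes a positive amount to the integral, and the first contributes
\[
\int_0^{1/(2k)}\Bigl(f(x)-f\bigl(x+\tfrac1{2k}\bigr)\Bigr)\sin(2\pi kx)\dd x
\ge\frac{1-\sigma}{4\pi}\,k^{-\sigma}.
\]
Thus, for small fixed $\gamma$, we have
$\theta_k(\frac12)-k\pi/2\gtrsim k^{-\sigma}$ for all even $k$.

Let $p=\frac12+\frac1{4s}$. On $[\frac12,p]$ we have
$|\theta_k'-k\pi|\le2\gamma$. For small $\gamma$ it follows that
$|\theta_k(p)-k\pi/2|\le\pi/3$ for all $k\le s$. Hence
$|\sin\theta_k(p)|\ge1/2$ for odd $k\le s$, and
$|\sin\theta_k(p)|\gtrsim k^{-\sigma}+k/s$ for even $k\le s$. Therefore
\[
S_s(p)\lesssim s+\sum_{k\le s^\nu}k^{2\sigma}+\sum_{k>s^\nu}\frac{s^2}{k^2}
\lesssim s^{2-\nu}.\qedhere
\]
\end{proof}

These estimates lead to the first theorem.

\begin{theorem}\label{thm:lower}
Let $z$ be positive and absolutely continuous, and let $s\to\infty$.
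\begin{itemize}
\item[i)] $J_s^*/s\to\infty$ and $J_s^*\lesssim s^{3/2}$.
\item[ii)] If $\Delta(h)=O(h^\sigma)$ with $0<\sigma\le1$, then
$J_s^*\gtrsim s^{(2+3\sigma)/(2+2\sigma)}$. In particular,
$J_s^*\gtrsim s^{5/4}$ whenever $z'$ has bounded variation.
\item[iii)] For $0<\sigma<1$ and sufficiently small $\gamma>0$, the string
$z=\exp(\gamma x^\sigma)$ satisfies the hypothesis of ii), and
$J_s^*\asymp s^{(2+3\sigma)/(2+2\sigma)}$.
\end{itemize}
\end{theorem}

\begin{proof}
Parts ii) and iii) follow from \eqref{reduction} and
Propositions~\ref{prop:lower} and \ref{prop:rough}, because
$(3-\nu)/2=(2+3\sigma)/(2+2\sigma)$. If $z'$ has bounded variation, then so has
$g$, and $\Delta(h)=O(h)$.

For the upper bound in i), take $p=e^{-4M}/(2s)$. By \eqref{thetabounds},
$k/s\lesssim\theta_k(p)\le\pi/2$ for $k\le s$, so $S_s(p)\lesssim s^2$.

Finally, fix an integer $N\ge2$. By the pigeonhole principle at least $s/N-1$
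integers $k\in[1,s]$ satisfy $\|kp\|\le1/N$. By \eqref{thetabounds} there is a
$k_N$, independent of $p$, such that $|\theta_k(p)-k\pi p|\le\pi/N$ for $k>k_N$.
So $S_s(p)\gtrsim N^2(s/N-1-k_N)$, with a constant independent of $N$. Since $N$
is arbitrary, $\inf_pS_s(p)/s\to\infty$.
\end{proof}

\subsection{Optimal position and optimal trace for smooth strings}\label{sec:smooth}

In this section the string is smooth. We first derive the classical displacement
of the nodes in the form we need. From $\omega=\alpha'-g\sin2\alpha$ and an
integration by parts,
\begin{align*}
2\omega\,\varepsilon(x,\omega)
&=\int_0^x2g\,\alpha'\sin2\alpha-\int_0^x2g^2\sin^22\alpha\\
&=g(0)-g(x)\cos2\alpha(x,\omega)-\int_0^xg^2
+\int_0^x\bigl(g'\cos2\alpha+g^2\cos4\alpha\bigr).
\end{align*}
The last integral tends to zero uniformly in $x$. Indeed, $\varepsilon\to0$
uniformly, and \eqref{RL} applies to any integrable function in place of $g$.
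Thus
\[
2\omega\,\varepsilon(x,\omega)=2g(x)\sin^2\alpha(x,\omega)-\int_0^xq+o(1).
\]
Inserting this into \eqref{theta} gives
\[
\theta_k(p)-\frac{g(p)}{\omega_k}\sin^2\theta_k(p)
=\pi\Bigl(kp+\frac{d_k(p)}k\Bigr),\qquad
d_k\to d:=\frac D{2\pi^2}\quad\text{uniformly}.
\]
The sine of the left-hand side differs from $\sin\theta_k$ by
$O(|\sin\theta_k|/k)$. By Proposition~\ref{prop:red}, uniformly in $p$ as
$k\to\infty$,
\begin{equation}\label{modes}
\tfrac12z(p)u_k(p)^2=(1+o(1))\sin^2\pi\Bigl(kp+\frac{d_k(p)}k\Bigr).
\end{equation}

We define the set of \emph{admissible fractions} and their weights by
\begin{gather*}
\RR=\bigl\{\tau=l/m\in(0,1):\ D(\tau)\ne0,\ \ u_k(\tau)\ne0\text{ for all }k\ge1\bigr\},\\
\Phi(\tau)=\frac{m\,w(\tau)^2}{|D(\tau)|}.
\end{gather*}
On the uniform string every fraction is a node, so the existence of admissible
fractions needs a proof.

\begin{prop}\label{prop:nonempty}
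If $q$ is not constant, then $\RR\neq\emptyset$, and $\Phi$ attains its minimum
$\Phi_*>0$ over $\RR$ on a finite set $\RR_*$.
\end{prop}

\begin{proof}
The function $d$ is continuous, $d(0)=0$ and $d\not\equiv0$. So there are a
compact interval $I\subset(0,1)$ of length $|I|>0$ and an index $k_1$ such that
$0<|d|<\frac12$ and $0<|d_k|<\frac12$ on $I$ for $k\ge k_1$. We take $k_1$ so
large that the factor $1+o(1)$ in \eqref{modes} is positive for $k\ge k_1$.

Suppose that $\tau=l/m\in I$ is a node of $u_k$ with $k\ge k_1$. By
\eqref{modes}, $k\tau+d_k(\tau)/k$ is an integer. Then $0<\|k\tau\|<1/(2k)$.
Since a non-zero value of $\|k\tau\|$ is at least $1/m$, we get $k<m/2$.

At a node $\theta_k'=\omega_k>0$, so $\theta_k$ meets each multiple of $\pi$ at
most once. Hence $u_k$ has at most $k|I|+O(1)$ nodes in $I$. It follows that at
most $|I|N^2/8+O(N)$ fractions in $I$ with denominator at most $N$ are nodes of
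some mode. But $I$ contains $(3/\pi^2+o(1))|I|N^2$ such fractions, and
$3/\pi^2>1/8$. Thus $\RR\ne\emptyset$. The remaining statement follows from
$\Phi(l/m)\ge m/(4\max|D|)$.
\end{proof}

Next we evaluate $S_s$ near a fraction $\tau=l/m\in(0,1)$. For $|t|\le1$ put
\begin{equation}\label{H}
H(\tau,t)=\frac1{\pi^2m}\int_0^\infty\Bigl(\frac{ty}m+\frac{d(\tau)}y\Bigr)^{-2}\dd y
=\begin{cases}
|t|^{-3/2}\sqrt{\dfrac m{8|D(\tau)|}},& tD(\tau)>0,\\[2mm]
\infty,& tD(\tau)\le0 .
\end{cases}
\end{equation}
The first case follows by scaling from $\int_0^\infty(y+1/y)^{-2}\dd y=\pi/4$. In
the second case the integral diverges at infinity if $t=0$, at zero if
$D(\tau)=0$, and at an interior double pole if $tD(\tau)<0$.

\begin{prop}\label{prop:local}
Let $\tau=l/m\in(0,1)$ and $p_s=\tau+t_s/(ms)$.
\begin{itemize}
\item[i)] If $t_s\to t\in[-1,1]$ along a sequence of values of $s$, then along
this sequence $\liminf s^{-3/2}S_s(p_s)\ge H(\tau,t)$.
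\item[ii)] If $\tau\in\RR$ and $t_s=t$, where $|t|<1$ and $tD(\tau)>0$, then
$s^{-3/2}S_s(p_s)\to H(\tau,t)$.
\end{itemize}
\end{prop}

\begin{proof}
For each positive multiple $k\le s$ of $m$ put $y_k=k/\sqrt s$ and
\[
f_s(y)=\frac2{s\,z(p_s)u_k(p_s)^2}\qquad\text{for}\quad
y_k-\frac m{\sqrt s}<y\le y_k .
\]
Let $f_s=0$ elsewhere. The multiples of $m$ contribute exactly
$\frac1m\int_0^\infty f_s$ to $s^{-3/2}S_s(p_s)$. For such $k$,
\begin{equation}\label{phasemod}
kp_s+\frac{d_k(p_s)}k\equiv\frac1{\sqrt s}
\Bigl(\frac{t_sy_k}m+\frac{d_k(p_s)}{y_k}\Bigr)\pmod 1 .
\end{equation}
For fixed $y>0$ we have $k\to\infty$, $y_k\to y$ and $d_k(p_s)\to d(\tau)$. By
\eqref{modes},
\[
f_s(y)\to\pi^{-2}\bigl(ty/m+d(\tau)/y\bigr)^{-2}\in(0,\infty].
\]
Fatou's lemma gives i).

In ii) the constants may depend on $\tau$ and $t$. Choose $k_1$ so that, for
$k\ge k_1$ and $p$ near $\tau$, the factor $1+o(1)$ in \eqref{modes} is at least
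$1/2$ and
\[
\frac{d_k(p)}{d(\tau)}\ge\frac12,\qquad\frac{|d_k(p)|}k\le\frac{1-|t|}{2m}.
\]
The modes $k<k_1$ contribute $O(1)$ to $S_s(p_s)$, because $u_k(\tau)\ne0$. If
$k_1\le k\le s$ and $m\nmid k$, then
\[
\Bigl\|kp_s+\frac{d_k(p_s)}k\Bigr\|\ge\frac1m-\frac{|t|}m-\frac{1-|t|}{2m}
=\frac{1-|t|}{2m},
\]
so these modes contribute $O(s)$. If $k_1\le k\le s$ and $m\mid k$, the two terms
on the right of \eqref{phasemod} have the same sign, and the right-hand side has
modulus less than $1/m\le1/2$. On the corresponding intervals we therefore have
$f_s(y)\lesssim(y_k+1/y_k)^{-2}\le\min(1,y^{-2})$. Dominated convergence gives
ii).
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:smooth}
Let $z>0$, let $z'$ be absolutely continuous, and let $s\to\infty$.
\begin{itemize}
\item[i)] If $q$ is constant, then $J_s^*\asymp s^{3/2}$.
\item[ii)] If $q$ is not constant, then
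\[
\lim_{s\to\infty}\frac{J_s^*}{s^{5/4}}=(2\Phi_*)^{1/4}.
\]
Moreover, for any choice of optimal positions $p_s$ there are fractions
$\tau_s=l_s/m_s$ in the finite set $\RR_*$ such that
\[
p_s=\tau_s+\frac{\sgn D(\tau_s)+o(1)}{m_s\,s}.
\]
\end{itemize}
\end{theorem}

\begin{proof}
i) The functions $y=\sqrt z\,u_k$ solve $-y''+qy=\omega_k^2y$. For constant $q$
this gives $zu_k^2=2\sin^2k\pi x$. With $p$ as in \eqref{Dirichlet}, the term
$k=m$ alone shows that $S_s(p)\ge s^2/\pi^2$. Now use \eqref{reduction} and
Theorem~\ref{thm:lower}\,i).

ii) For $tD(\tau)>0$, formula \eqref{H} gives
\begin{equation}\label{wH}
4w(\tau)H(\tau,t)=\sqrt{2\Phi(\tau)}\,|t|^{-3/2}.
\end{equation}
Apply Proposition~\ref{prop:local}\,ii) with $\tau\in\RR_*$ and then let
$|t|\to1$. By \eqref{reduction},
\begin{equation}\label{upper}
\limsup_{s\to\infty}s^{-5/2}(J_s^*)^2\le\sqrt{2\Phi_*}.
\end{equation}
In particular, optimal positions satisfy $S_s(p_s)\lesssim s^{3/2}$. Write
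$p_s=\tau_s+t_s/(m_ss)$ as in \eqref{Dirichlet}. Proposition~\ref{prop:lower}
with $\sigma=1$ gives $S_s(p_s)\gtrsim\sqrt{m_s}\,s^{3/2}$, so $m_s$ is bounded.

Every subsequence therefore has a further subsequence on which $\tau_s=\tau$ is
constant and $t_s\to t\in[-1,1]$. Suppose that $u_k(\tau)=0$ for some $k$, which
includes the cases $\tau=0$ and $\tau=1$. Since $u_k$ is Lipschitz, we would get
$S_s(p_s)\gtrsim|p_s-\tau|^{-2}\ge s^2$, which is impossible. So $\tau\in(0,1)$
is not a node. By Proposition~\ref{prop:local}\,i), along the subsequence,
\[
\liminf s^{-5/2}(J_s^*)^2\ge4w(\tau)H(\tau,t).
\]
The right-hand side is finite by \eqref{upper}. Hence $tD(\tau)>0$ and
$\tau\in\RR$. Comparing \eqref{wH} with \eqref{upper}, we find that
$\Phi(\tau)=\Phi_*$, that $t=\sgn D(\tau)$, and that $s^{-5/2}(J_s^*)^2$ tends to
$\sqrt{2\Phi_*}$ along the subsequence. As the initial subsequence was arbitrary,
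the theorem follows.
\end{proof}

\begin{remark}
Part ii) shows that Theorem~\ref{thm:lower}\,ii) is sharp for $\sigma=1$ as well.
It also determines the optimal viscosity. From $v=J_s^*/(2b)$ and
Proposition~\ref{prop:red},
\[
v_{\rm opt}\sim z(\tau_s)\left(\frac{m_s\,s}{8\,w(\tau_s)^2\,|D(\tau_s)|}\right)^{1/4}.
\]
\end{remark}

\subsection{Every rational point is a limiting optimal position}\label{sec:any}

To check admissibility we use a simple observation. If $\tau$ is a node of some
mode, then the Dirichlet problems for $-y''+qy$ on $[0,\tau]$ and on $[\tau,1]$
have a common eigenvalue.

\begin{theorem}\label{thm:any}
Let $\tau\in(0,1)$ be rational. Every $C^\infty$ neighbourhood of the constant
$1$ contains an impedance $z$ for which $J_s^*\asymp s^{5/4}$ and all optimal
positions converge to $\tau$ as $s\to\infty$.
\end{theorem}

\begin{proof}
Write $\tau=l/m$. Choose $D_0\in C_c^\infty(0,1)$ with $D_0(\tau)=-1$,
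non-increasing on $[0,\tau]$ and non-decreasing on $[\tau,1]$, whose support
contains no other fraction with denominator at most $4m$. For $\eta>0$ let
$q=-\eta D_0'$ and $z=y^2$, where $y''=qy$, $y(0)=1$ and $y'(0)=0$. Then $z\to1$
in $C^\infty$ as $\eta\to0$, and $D=\eta D_0$.

We have $q\ge0$ on $[0,\tau]$ and $q\le0$ on $[\tau,1]$, and $q$ vanishes
identically on neither interval. So $q$ strictly raises the Dirichlet eigenvalues
$(j\pi/\tau)^2$ of the left interval and strictly lowers the eigenvalues
$(i\pi/(1-\tau))^2$ of the right interval, each by at most $\max|q|$. A common
eigenvalue would force
\[
0<\frac{i^2\pi^2}{(1-\tau)^2}-\frac{j^2\pi^2}{\tau^2}\le2\max|q| .
\]
The middle expression is an integer multiple of $\pi^2m^2/(l^2(m-l)^2)$, so this
is impossible for small $\eta$. Hence $\tau\in\RR$, and $\Phi(\tau)\le m/\eta$.
Any other admissible fraction has a denominator $m'>4m$, and its weight is at
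least $m'/(4\eta)>m/\eta$. Thus $\RR_*=\{\tau\}$, and Theorem~\ref{thm:smooth}
applies.
\end{proof}

\section{Illustration of the main results}\label{sec:ex}

\begin{example}
The two test strings of \cite{TT}, both with $\kappa=1$, obey different growth
laws. In this example $x$ is the physical coordinate and $\xi$ is the normalized
travel time.

For the Borg string $\rho=9/(1+2x)^4$ we have $L=1$ and $z=3(1-2\xi/3)^2$. Hence
$q=0$ and $J_s^*\asymp s^{3/2}$.

For $\rho=(1+2x)^2$ we have $L=2$, $\xi=(x+x^2)/2$ and $z=\sqrt{1+8\xi}$. Thus
\[
q(\xi)=-\frac3{16\,(\xi+1/8)^2},\qquad
0\le D(\tau)=\frac{4\,\tau(1-\tau)}{3\,(\tau+1/8)}\le\frac23 .
\]
On each half of $[0,1]$ the $j$-th Dirichlet eigenvalue lies in
$[4\pi^2j^2-12,\,4\pi^2j^2]$, and these intervals are disjoint. Since $q$ is
strictly increasing, the $j$-th eigenvalue of the left half is smaller than that
of the right half. So $1/2\in\RR$, and $\Phi(1/2)=15/16$. For $m\ge3$ we have
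$\Phi\ge9/8$. Restoring the factor $L$, we get
\[
J_s^*\sim30^{1/4}s^{5/4}.
\]
The optimal position tends to $\xi=1/2$, that is to $x=(\sqrt5-1)/2$.
\end{example}

\begin{example}
On a symmetric string, $z(x)=z(1-x)$, the midpoint is a node of $u_2$. So if such
a string is smooth and $q$ is not constant, the midpoint is never a limit of
optimal positions. Consider
\[
z(x)=\exp\bigl(\gamma(x-\tfrac12)^2\bigr),\qquad
q=\gamma+\gamma^2(x-\tfrac12)^2,\qquad
D(\tau)=-\frac{\gamma^2}6\,\tau(1-\tau)(1-2\tau),
\]
with $\gamma\neq0$. The weights are listed in Table~\ref{tab}. The last column
uses $w\ge1/2$ and $|D|\le\gamma^2/(36\sqrt3)$.

\begin{table}[h]
\centering
\begin{tabular}{|c||c|c|c|c|}
\hline
$\tau$ & $1/2$ & $1/3,\ 2/3$ & $1/4,\ 3/4$ & $m\ge5$\\ \hline
$\gamma^2\Phi(\tau)$ & not admissible & $75$ & $100$ & $\ge45\sqrt3>77$\\ \hline
\end{tabular}
\caption{Weights of the fractions for $z=\exp(\gamma(x-\frac12)^2)$.}
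\label{tab}
\end{table}

It remains to check that $1/3$ is not a node. By first order perturbation theory,
the Dirichlet eigenvalues of $-y''+(q-\gamma)y$ on $[0,\frac13]$ and on
$[\frac13,1]$ are
\begin{gather*}
9\pi^2j^2+\gamma^2\Bigl(\frac{13}{108}-\frac1{18\pi^2j^2}\Bigr)+O(\gamma^4),\\
\frac{9\pi^2i^2}4+\gamma^2\Bigl(\frac7{108}-\frac2{9\pi^2i^2}\Bigr)+O(\gamma^4),
\end{gather*}
respectively. The errors are uniform in $i$ and $j$, because the perturbation is
bounded and the spectral gaps are bounded below. For small $\gamma$ these numbers
could agree only if $i=2j$, and then they differ by $\gamma^2/18+O(\gamma^4)$.
Hence $\RR_*=\{1/3,2/3\}$ for every sufficiently small $\gamma\ne0$. Up to the
reflection $p\mapsto1-p$,
\[
p_s=\frac13-\frac{1+o(1)}{3s},\qquad
J_s^*\sim\Bigl(\frac{150}{\gamma^2}\Bigr)^{1/4}s^{5/4}.
\]
\end{example}

\section{Conclusion and outlook}

For a smooth fixed-end string with one damper, the optimal total average energy
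of the first $s$ modes has order $s^{3/2}$ if the Liouville potential is
constant, and order $s^{5/4}$ otherwise. In the second case the leading constant
and the limiting positions come from the minimum problem \eqref{mainintro}.
Every exponent between $1$ and $5/4$ occurs for a string with a H\"older
singularity at one end, while linear growth is impossible for a positive
absolutely continuous impedance. All these results concern the string, with the
limit $n\to\infty$ taken before $s\to\infty$.

\medskip\noindent\textbf{Open questions:}

\textbf{1.} Is there an impedance, bounded above and below but not absolutely
continuous, for which $J_s^*=O(s)$?

\textbf{2.} How large must $n$ be, in terms of $s$, for a non-uniform chain of
$n$ masses to follow the law \eqref{mainintro}?

\textbf{3.} How does the displacement of the nodes affect the optimal position
for the total average displacement criterion of \cite{TV}?

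\end{document}
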